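# Complete decoupling for joint distributions and copulas with interactions of bounded order, with applications to time series

Claude

*Autonomous unpublished manuscript*

**Abstract:** The density of a random vector with respect to the product of its marginals equals one plus a sum of degenerate $U$-statistics. We ask how dependent the vector can be when these $U$-statistics have order at most $d$. Pearson's coefficient and the relative entropy admit no bound, even for $d=2$. We show that, nevertheless, resampling at most $d-1$ suitably chosen coordinates brings the $\chi^2$ divergence from the product measure below $C^d$, whatever the dimension and the marginals. The number $d-1$ and the exponential growth are optimal.

We deduce that every centered Banach space valued sum of functions of the individual coordinates is dominated in convex order by a fixed multiple of its independent version. The best multiple is $d+O(d/\log d)$, and it is at least $d$. We also obtain a tail comparison without moment assumptions, and we find the optimal order of the decoupling constant in terms of Pearson's coefficient. As applications, we show that stationary sequences with interactions of sublinear order are i.i.d., and we identify all limit laws of Lindeberg arrays of bounded order.

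## 1. Introduction

A common way to obtain a tractable model for many dependent random variables (r.v.'s) is to keep the interactions of low order and discard the rest. The truncated expansions of Bahadur [1] for binary data are of this kind. So are the distributions without higher order interactions in the sense of Lancaster [13], and the Eyraud–Farlie–Gumbel–Morgenstern (EFGM) copulas with pairwise parameters only. It has long been observed that nonnegativity of the density restricts such models severely. Bahadur [1] and Declerck, Aerts and Molenberghs [5] studied the restrictions for exchangeable binary r.v.'s. Cambanis [4] and Ibragimov [9] found limitations of time series built from EFGM copulas.

A general setting for these models was given by de la Peña, Ibragimov and Sharakhmetov [7]. They represented the density of $X=(X_1,\dots,X_n)$ with respect to the product of its marginals through degenerate $U$-statistics in independent copies $\xi_1,\dots,\xi_n$ of the coordinates. They showed that the kernels of orders $2,\dots,r$ vanish exactly when the r.v.'s are $r$-independent. They also proved complete decoupling inequalities such as

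$$Ef(X)\le(1+\phi^2)^{1/2}\,(Ef^2(\xi))^{1/2},\tag{1.1}$$

where $\phi^2$ is the multivariate Pearson coefficient.

This paper concerns the condition opposite to $r$-independence. *If all kernels of order greater than $d$ vanish, can the r.v.'s be decoupled with no measure of dependence entering the bound?* Inequality (1.1) gives no information here, because $\phi^2$ can be infinite already for $n=d=2$. To our knowledge, the question has not been considered for general marginals.

We show that the answer is positive for sums. For all centered vector valued functions $f_i$ and all continuous convex $\Phi$,

$$E\Phi\Big(\sum_{i=1}^n f_i(X_i)\Big)\le E\Phi\Big(c\sum_{i=1}^n f_i(\xi_i)\Big),\qquad c=d+O(d/\log d).\tag{1.2}$$

No constant smaller than $d$ works even when $n=d$. Thus, to first order, any number of r.v.'s with interactions of order $d$ cost no more to decouple than $d$ arbitrarily dependent ones.

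Classical decoupling inequalities (see de la Peña and Giné [6]) rely on a filtration or on an underlying independent sample. Dimension-free comparisons in convex order were obtained recently by van Handel [18] for a Gaussian dominating vector. They were extended by Zhao to log-concave vectors, and by Bednorz and Martynek to series with symmetric coefficients having log-concave tails (see [2] for both). Those theorems assume a comparison of Laplace transforms or of all moments. In (1.2) the marginals are arbitrary and only first moments are required.

Our method has several sources. Bourgain [3] proved a square function estimate in $L^1$ for functions of bounded Hoeffding degree. Giné, Latała and Zinn [8] estimated low moments of $U$-statistics, and Rzeszut [16] described them by sums of mixed norms. Lemma 6.1 below is a dual form of such estimates, proved here with an explicit exponential constant. The principle that small sets of coordinates are the only obstruction to comparing moments on product spaces is familiar from global hypercontractivity [10, 11]. Lemma 6.2 is a variant of Hoffmann-Jørgensen's inequality with the factorial gain found by Klass and Nowicki [12]. The new steps are the resampling theorem with the optimal number of coordinates and the passage from it to nonsymmetric convex functions with the sharp leading constant.

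Section 2 gives the resampling theorem, and Section 3 the decoupling inequalities. Sections 4 and 5 treat stationary sequences and limit laws. All proofs are collected in the Appendix.

## 2. The structure of joint distributions of bounded order

Let $X=(X_1,\dots,X_n)$ be a vector of real r.v.'s. Let $\xi=(\xi_1,\dots,\xi_n)$ have independent coordinates with the same marginals, and denote its law by $\pi$. Put $[n]=\{1,\dots,n\}$ and $x_S=(x_i)_{i\in S}$. A function on $\mathbf R^n$ written without an argument is evaluated at $\xi$.

If $X$ has a density $G$ with respect to $\pi$, then by [7, Theorem 2.1]

$$G(x)=1+\sum_{S\subseteq[n],\ |S|\ge2}g_S(x_S).\tag{2.1}$$

The kernels $g_S$ are integrable, have mean zero in each argument, and are unique a.s. Pearson's coefficient is $\phi^2=EG^2-1$.

**Definition 2.1.** Let $d\ge2$. The vector $X$ has *order at most $d$* if (2.1) holds with $g_S=0$ for all $|S|>d$.

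For uniform marginals this is a condition on an absolutely continuous copula. Nothing is assumed about the size of the remaining kernels.

**Theorem 2.1.** *Let $X$ have order at most $d$. On an extension of the probability space there is a random set $I\subseteq[n]$, with $|I|\le d-1$, having the following property. Take $\xi$ independent of $(X,I)$ and put*

$$Y_i=\xi_i\quad(i\in I),\qquad Y_i=X_i\quad(i\notin I).$$

*Then $Y$ has a density $G_Y$ with respect to $\pi$, and*

$$(EG_Y^2)^{1/2}\le50^d.\tag{2.2}$$

**Remark 2.1.** With $d-2$ in place of $d-1$, no bound depending only on $d$ is possible. Let $n=d$, and let $X_1=\dots=X_d$ be uniform on $L$ points. After any change of $d-2$ coordinates, two coordinates are still equal. This event has $\pi$-measure at most $\binom d2/L$, so $EG_Y^2\ge L/\binom d2$. Remark 5.1 shows that exponential growth in (2.2) is also necessary.

The Cauchy–Schwarz inequality gives a substitute for (1.1) that applies to arbitrary events.

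**Corollary 2.1.** *Let $X$ have order at most $d$. Let $A,A'$ be Borel sets such that every point of $A'$ differs from every point of $A$ in at least $d$ coordinates. Then $P(X\in A')\le50^dP(\xi\notin A)^{1/2}$.*

## 3. Asymptotically sharp complete decoupling inequalities

Let $B$ be a separable real Banach space and let $f_i:\mathbf R\to B$ be Borel maps. Write

$$\Sigma_J(x)=\sum_{i\in J}f_i(x_i),\qquad\Sigma=\Sigma_{[n]}.$$

The maps are *centered* if $E\|f_i(\xi_i)\|<\infty$ and $Ef_i(\xi_i)=0$ for every $i$.

**Definition 3.1.** The vector $X$ *decouples with constant $c>0$* if

$$E\Phi(\Sigma(X))\le E\Phi(c\,\Sigma(\xi))$$

for every $B$, all centered $f_i$ and every continuous convex $\Phi:B\to\mathbf R$.

Let $c_d$ be the infimum of the constants with which all vectors of order at most $d$, in all dimensions, decouple. Let $m_d$ be the least integer $m$ with $m^m\ge50^{2d}$, so that $m_d=O(d/\log d)$. The following is our main result.

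**Theorem 3.1.** *For every $d\ge2$,*

$$d\le c_d\le d+26\sqrt d+10^4m_d.$$

*In particular, $c_d/d\to1$ as $d\to\infty$.*

**Remark 3.1.** Suppose that the $X_i$ take finitely many values and have laws $\pi_i$. Take $f_i(x)=\delta_x-\pi_i$, each in its own summand of a direct sum. Strassen's theorem [17] turns convex domination into a martingale coupling. It therefore gives a coupling of $X$ and $\xi$ with

$$P(\xi_i\in\cdot\mid X)=c^{-1}\delta_{X_i}+(1-c^{-1})\pi_i,\qquad i=1,\dots,n,$$

where $c$ is the upper bound in Theorem 3.1. So the dependence can be removed completely while each coordinate is retained with probability about $1/d$.

Part of the proof applies to arbitrary dependence. For sums, it replaces the power of $1+\phi^2$ in (1.1) by a dilation of order $\log\phi/\log\log\phi$, with no increase in the moment.

**Theorem 3.2.** *Let $m\ge2$ be an integer. Every vector with $1+\phi^2\le m^m$ decouples with constant $10^4m$. For $m\ge4$, this statement is false for any constant smaller than $\lfloor m/2\rfloor/2$.*

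The next inequality covers heavy-tailed r.v.'s, since it requires neither centering nor integrability.

**Theorem 3.3.** *If $X$ has order at most $d$, then for arbitrary Borel maps $f_i$ and all $t>0$,*

$$P\big(\|\Sigma(X)\|>(8d+16m_d)\,t\big)\le70\,P\big(\|\Sigma(\xi)\|>t\big).$$

For pairwise interactions and expected norms, the constant can be found exactly.

**Theorem 3.4.** *If $X$ has order at most $2$ and the $f_i$ are centered, then*

$$E\|\Sigma(X)\|\le2E\|\Sigma(\xi)\|.$$

*The constant $2$ is best possible.*

We have not optimized the other numerical constants, and we do not know whether $c_d=d$ for every $d$.

## 4. Applications to stationary time series

Theorem 2.1 shows that serial dependence in a stationary sequence requires interactions whose order is proportional to the sample size.

**Theorem 4.1.** *Let $\{X_t\}$ be strictly stationary, and suppose that $(X_1,\dots,X_n)$ has order at most $d_n$. Then for $r\le n$ and every Borel set $A\subseteq\mathbf R^r$,*

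$$\big|P((X_1,\dots,X_r)\in A)-P((\xi_1,\dots,\xi_r)\in A)\big|\le3\sqrt{\frac{d_n}{\lfloor n/r\rfloor}}.$$

*Consequently, if $\liminf_n d_n/n=0$, the sequence is i.i.d.*

**Remark 4.1.** The condition on $d_n$ cannot be weakened. Let $\tau$ be uniform on the residues modulo $L\ge2$. Given $\tau$, let the $X_t$ be symmetric signs, independent except that $X_{t+1}=X_t$ whenever $t\equiv\tau\pmod L$. The sequence is stationary and $EX_1X_2=1/L$. Its densities are averages of the products $\prod_{t\equiv\tau}(1+x_tx_{t+1})$, so one can take $d_n=2\lceil n/L\rceil$.

## 5. Further applications: a characterization of limit laws

By [7, Theorem 7.2], dependent and independent arrays have the same limit law if a suitable measure of dependence tends to zero. Under bounded order the limit may change, but the possible changes can be listed. Let $\varphi$ be the standard normal density.

**Theorem 5.1.** *Let each row of the array $\{X_{nk}:1\le k\le n\}$ have order at most $d$. Suppose that $EX_{nk}=0$, $\sum_kEX_{nk}^2=1$, and Lindeberg's condition holds. Then the row sums are tight. Each subsequential limit law has mean zero and a density $p\varphi$, where $p$ is a nonnegative polynomial of degree at most $d$. Conversely, every probability law of this form is the limit for some such array.*

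For $d\le3$, for example, the limit densities are exactly $(1-a+ax^2)\varphi(x)$ with $0\le a\le1$.

**Remark 5.1.** The arrays constructed for the converse take the values $\pm n^{-1/2}$. Choose $p(x)=x^{2k}/(2k-1)!!$ with $k=\lfloor d/2\rfloor$. Suppose that changing $d-1$ coordinates gives vectors $Y$ with $EG_Y^2\le L$. Their sums have the same limit. Hence $\int hp\varphi\le(L\int h^2\varphi)^{1/2}$ for all bounded continuous $h$, and so

$$L\ge\int p^2\varphi=\prod_{j=1}^k\frac{2k+2j-1}{2j-1}\ge2^{\lfloor d/2\rfloor}.$$

## 6. Appendix: Proofs

Let $E_I$ denote integration over the coordinates in $I$ with respect to their marginals, and put $\Delta_I=\prod_{i\in I}(1-E_i)$. The Hoeffding components of $Q\in L^1(\pi)$ are $q_S=\Delta_SE_{[n]\setminus S}Q$. They satisfy $\Delta_IQ=\sum_{S\supseteq I}q_S$. We say that $Q$ has degree at most $d$ if $q_S=0$ for $|S|>d$. The components of $G$ are the kernels in (2.1), together with $g_\emptyset=1$ and $g_{\{i\}}=0$.

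For $R\subseteq[n]$ put

$$T^R_\rho=\prod_{i\in R}\big(\rho+(1-\rho)E_i\big).$$

This operator multiplies $q_S$ by $\rho^{|S\cap R|}$, and it is a contraction of $L^1(\pi)$ for $0\le\rho\le1$.

**Lemma 6.1.** *Let $Q\in L^1(\pi)$ have degree at most $d$, where $d\ge1$. Let $h_S$, $|S|\le d$, be functions of $x_S$, not necessarily degenerate, such that*

$$\sum_{S\supseteq I}E(h_S^2\mid\xi_I)\le1\quad\text{a.s., for all }|I|\le d.\tag{6.1}$$

*Then $\sum_SE|q_Sh_S|\le23^dE|Q|$.*

*Proof.* Let $|\psi|\le1$. The polynomial $\rho\mapsto E[\psi\,T^R_\rho Q]$ has degree at most $d$ and is bounded in absolute value by $E|Q|$ on $[0,1]$. By the extremal property of Chebyshev polynomials, its absolute value at $-1$ is at most $(3+2\sqrt2)^dE|Q|$. Since $R$ and $\psi$ are arbitrary,

$$E\Big|\sum_Sq_S\prod_{i\in S}\varepsilon_i\Big|\le(3+2\sqrt2)^dE|Q|\qquad\text{for all }\varepsilon\in\{-1,1\}^n.$$

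The $L^2$ norm of a polynomial of degree at most $d$ in independent symmetric signs is at most $e^d$ times its $L^1$ norm [15, Theorem 9.22]. Averaging over $\varepsilon$ therefore gives

$$E\Big(\sum_Sq_S^2\Big)^{1/2}\le e^d(3+2\sqrt2)^dE|Q|.\tag{6.2}$$

Put $V=\sum_Th_T^2$. Grouping the sets $T$ according to $T\cap S$ and using (6.1), we get $E(V\mid\xi_S)\le2^d$ for $|S|\le d$. By Jensen's inequality, $E(V^{-1/2}\mid\xi_S)\ge2^{-d/2}$. With the convention $0\cdot\infty=0$, it follows that

$$\sum_SE|q_Sh_S|\le2^{d/2}E\Big[V^{-1/2}\sum_S|q_Sh_S|\Big]\le2^{d/2}E\Big(\sum_Sq_S^2\Big)^{1/2}.$$

Now use (6.2) and $\sqrt2\,e\,(3+2\sqrt2)<23$. □

*Proof of Theorem 2.1.* We first prove a dual statement. Let $\psi\ge0$ be bounded with $E\psi^2=1$, and put $H=\min_{|I|\le d-1}E_I\psi$. We claim that

$$E[GH]\le50^d.\tag{6.3}$$

Let $h_S$ be the components of $H$, so that $E[GH]=\sum_{|S|\le d}E[g_Sh_S]$.

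Suppose that $|I|\le d-1$. Then $0\le H\le E_I\psi$, and $E_I\psi$ does not depend on $x_I$. Hence $|\Delta_IH|\le2^{d-1}E_I\psi$. For fixed $x_I$, the functions $h_S$ with $S\supseteq I$ are orthogonal in the other variables. Therefore

$$\sum_{S\supseteq I}E(h_S^2\mid\xi_I)=E((\Delta_IH)^2\mid\xi_I)\le4^{d-1}.\tag{6.4}$$

Next put $u_i=E(\psi\mid\xi_i)$. Let $|S|=d$ and $i=\min S$. Since $H\le E_{S\setminus\{i\}}\psi$ and $E\psi\le1$, every $E(H\mid\xi_T)$ with $T\subseteq S$ lies between $0$ and $\max(1,u_i)$. The component $h_S$ is the alternating sum of these $2^d$ quantities, so

$$|h_S|\le2^{d-1}\max(1,u_{\min S}).\tag{6.5}$$

Put $h'_S=h_S$ for $|S|<d$, and $h'_S=h_S\mathbf 1\{u_{\min S}\le2\}$ for $|S|=d$. By (6.4) and (6.5), the family $2^{-d}h'_S$ satisfies (6.1). Since $E|G|=1$, Lemma 6.1 gives

$$\sum_{|S|\le d}E|g_Sh'_S|\le46^d.$$

To bound the remaining terms, fix $i$ and a value $\xi_i=x$ with $u_i(x)>2$. As a function of the other coordinates,

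$$Q=G(x,\cdot)-E_iG$$

is a difference of two probability densities, because $E(G\mid\xi_i)=1$. Thus $E|Q|\le2$. Its components are $g_{T\cup\{i\}}(x,\cdot)$, so its degree is at most $d-1$.

Consider the family equal to $h_{T\cup\{i\}}(x,\cdot)/(2^{d-1}u_i(x))$ when $|T|=d-1$ and $\min T>i$, and to zero otherwise. For almost every such $x$, it satisfies (6.1) with $d-1$ in place of $d$, again by (6.4) and (6.5). Lemma 6.1 yields

$$\sum_{|S|=d,\ \min S=i}E(|g_Sh_S|\mid\xi_i)\le2\cdot46^{d-1}u_i\quad\text{on }\{u_i>2\}.$$

Since $u\le2(u-1)^2$ for $u\ge2$, Bessel's inequality gives

$$\sum_iE[u_i\mathbf 1\{u_i>2\}]\le2\sum_i\operatorname{Var}u_i\le2.$$

Altogether $E[GH]\le46^d+4\cdot46^{d-1}\le50^d$, which proves (6.3).

Now consider measurable functions $p_I\ge0$, $|I|\le d-1$, with sum one. If the set $I$ is selected with probability $p_I(X)$, then $G_Y=\sum_IE_I(Gp_I)$. The families $(p_I)$ form a weak* compact convex subset of a finite power of $L^\infty(\pi)$. The map to $G_Y$ is linear and continuous into the weak topology of $L^1(\pi)$. Hence the attainable densities form a weakly compact convex set $\mathcal C$.

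Suppose that $\mathcal C$ is disjoint from the closed convex set

$$\mathcal D=\{v\in L^1(\pi):\|v_+\|_2\le50^d\}.$$

By the separation theorem, there is a nonzero $\psi\in L^\infty(\pi)$ with $\sup_{\mathcal D}E[\psi v]<\inf_{\mathcal C}E[\psi v]$. As $\mathcal D$ contains all nonpositive integrable functions, $\psi\ge0$. Normalize it so that $E\psi^2=1$. The supremum is then at least $50^d$, while the infimum equals $E[GH]$. This contradicts (6.3). □

The next two lemmas concern any random vector $Y$ that has a density $G_Y$ with respect to $\pi$ and satisfies, for an integer $m\ge2$,

$$EG_Y^2\le m^m,\qquad P(Y_i\in\cdot)\le2P(\xi_i\in\cdot)\quad(i=1,\dots,n).\tag{6.6}$$

The vector in Theorem 2.1 satisfies (6.6) with $m=m_d$.

**Lemma 6.2.** *Let $N:B\to[0,\infty)$ be continuous and sublinear, and let the $f_i$ be arbitrary Borel maps. Put $\beta=P(\max_JN(\Sigma_J(\xi))>1)$, where $J$ ranges over the intervals of $[n]$. Under (6.6),*

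$$P\big(N(\Sigma(Y))>4m\ \text{ or }\ \max_iN(f_i(Y_i))>1\big)\le12\beta.$$

*If $\beta\le1/8$, then also $\sum_iP(N(f_i(\xi_i))>1)\le2\beta$.*

*Proof.* We may assume that $\beta\le1/8$. Call an interval $J$ large if $N(\Sigma_J(\xi))>1$, and let $\beta(J)$ be the probability that $J$ contains a large interval. For disjoint intervals $J_s$, independence gives $\prod_s(1-\beta(J_s))\ge1-\beta$. Hence

$$\sum_s\beta(J_s)\le-\log(1-\beta)\le2\beta.\tag{6.7}$$

Taking singletons proves the last assertion.

Put $\delta=2\beta/m$. Starting from the left, repeatedly cut off the shortest initial interval $J$ with $\beta(J)>\delta$. By (6.7), this can be done at most $m-1$ times. Delete the right endpoints of the intervals cut off. What remains is a union of $m$ disjoint, possibly empty, intervals $J_s$ with $\beta(J_s)\le\delta$.

Scan $J_s$ from left to right, starting a new run each time the current run becomes large. Let $W_s$ be the number of completed runs. The $W_s$ are independent. Conditioning on the end of the preceding run shows that $P(W_s\ge r)\le\delta^r$. Consequently,

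$$P\Big(\sum_sW_s\ge m\Big)\le\binom{2m-1}{m}\delta^m\le(8\beta/m)^m.$$

If no singleton is large, the sum over a completed run has $N\le2$, and the sum over an unfinished run has $N\le1$. Including the deleted points, we obtain

$$N(\Sigma(\xi))\le2\sum_sW_s+2m-1.$$

Thus the set where $N(\Sigma(x))>4m$ and $\max_iN(f_i(x_i))\le1$ has $\pi$-measure at most $(8\beta/m)^m$. By the Cauchy–Schwarz inequality, $Y$ lies in this set with probability at most $(8\beta)^{m/2}\le8\beta$. Finally, (6.6) and (6.7) give $P(\max_iN(f_i(Y_i))>1)\le4\beta$. □

In Lemmas 6.3 and 6.4 the $f_i$ are centered, and $\Phi$ is continuous and convex with

$$\Phi\ge0,\qquad\Phi(0)=0,\qquad M:=E\Phi(\Sigma(\xi))<\infty.$$

We use two consequences of convexity. First, for positive $a_k$,

$$E\Phi(Z_k/a_k)\le M\ \text{ for all }k\quad\Longrightarrow\quad E\Phi\Big(\sum_kZ_k\Big/\sum_ka_k\Big)\le M.\tag{6.8}$$

Second, $\Phi\le M$ on the closed convex set

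$$\mathcal Z=\overline{\{E[q(\xi)\Sigma(\xi)]:0\le q\le1\}},$$

by Jensen's inequality and the bound $\Phi(qz)\le\Phi(z)$. The supremum over $\mathcal Z$ of a functional $\ell\in B^*$ is $E[\ell(\Sigma(\xi))]_+$.

**Lemma 6.3.** *Under (6.6), $E\Phi(\Sigma(Y)/(10^4m))\le M$.*

*Proof.* Fix $t>M$. The set $K=\{\Phi\le t\}$ is a closed convex neighborhood of zero containing $\mathcal Z$. Let $N$ be its Minkowski functional, and put

$$A=\{\Phi(\Sigma(\xi))>t\}=\{N(\Sigma(\xi))>1\}.$$

Suppose that $N(z)>3$. By the Hahn–Banach theorem, there is $\ell\in B^*$ with $\ell\le N$ and $\ell(z)>3$. Since $\mathcal Z\subseteq K$, we have $E[\ell(\Sigma(\xi))]_+\le1$. By centering and conditional Jensen's inequality, $E[\ell(\Sigma_{[n]\setminus J}(\xi))]_-\le1$ for every $J$. So, with probability at least $1/2$, we have $\ell(\Sigma_{[n]\setminus J}(\xi))\ge-2$, and then $N(z+\Sigma_{[n]\setminus J}(\xi))>1$. This shows that

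$$P(A\mid\xi_J)\ge1/2\quad\text{on }\{N(\Sigma_J(\xi))>3\}.\tag{6.9}$$

For an interval $J=\{a,\dots,b\}$, independence gives

$$P(A\mid\xi_J)=E\big(P(A\mid\xi_{[b]})\mid\xi_a,\dots,\xi_n\big)\le E\big(\max_kP(A\mid\xi_{[k]})\mid\xi_a,\dots,\xi_n\big).$$

Two applications of Doob's $L^2$ inequality yield $E\max_JP(A\mid\xi_J)^2\le16P(A)$, where the maximum is over intervals. By (6.9),

$$P\big(\max_JN(\Sigma_J(\xi))>3\big)\le64P(A).$$

Lemma 6.2, applied to $N/3$, now gives

$$P\big(\Phi(\Sigma(Y)/(12m))>t\big)\le768\,P\big(\Phi(\Sigma(\xi))>t\big),\qquad t>M.$$

Integrating in $t$, we obtain $E\Phi(\Sigma(Y)/(12m))\le769M$. The lemma follows because $\Phi(z/769)\le\Phi(z)/769$ and $12\cdot769<10^4$. □

**Lemma 6.4.** *Let $X$ have the same marginals as $\xi$, and let $I$ be any random set with $|I|\le d$. Then*

$$E\Phi\big(\Sigma_I(X)/(d+26\sqrt d)\big)\le M.$$

*Proof.* Let the pairs $(\xi_i,\eta_i)$ be independent, each distributed as $(X_i,\mathbf 1\{i\in I\})$. Put $\nu=\sum_i\eta_i$, $\nu_i=\nu-\eta_i$ and $\nu_{ij}=\nu-\eta_i-\eta_j$. Then $\operatorname{Var}\nu\le E\nu\le d$. Set

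$$w(k)=\frac1{\max(k,d)},\qquad a_i=Ew(1+\nu_i),\qquad D=d+2\sqrt d.$$

Since $E\max(1+\nu_i,d)\le d+1+\sqrt d\le D$, we have $a_i\ge1/D$. Define the nonrandom vectors

$$v_i=-a_i^{-1}\sum_{j\ne i}E[w(1+\nu_i)f_j(\xi_j)].$$

We have $\sum_i\eta_iw(1+\nu_i)=\nu w(\nu)\le1$. In the $i$th term below, apply Jensen's inequality to the coordinates other than $i$, with the probability density $w(1+\nu_i)/a_i$:

$$M\ge\sum_iE[\eta_iw(1+\nu_i)\Phi(\Sigma(\xi))]\ge\frac1D\sum_iE[\eta_i\Phi(f_i(\xi_i)-v_i)].$$

The right side equals $D^{-1}E\sum_{i\in I}\Phi(f_i(X_i)-v_i)$. As $|I|\le D$ and $\Phi(0)=0$, convexity gives

$$E\Phi\Big(\frac1D\sum_{i\in I}(f_i(X_i)-v_i)\Big)\le M.\tag{6.10}$$

It remains to restore the vectors $v_i$. For $j\ne i$,

$$w(1+\nu_i)=w(1+\nu_{ij})-\eta_j\big(w(1+\nu_{ij})-w(2+\nu_{ij})\big),$$

and $0\le w(k)-w(k+1)\le d^{-2}$. By independence and centering,

$$v_i=\sum_{j\ne i}t_{ij}E[\eta_jf_j(\xi_j)],\qquad0\le t_{ij}\le D/d^2\le3/d.\tag{6.11}$$

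Fix $\ell\in B^*$ and put $Z_j=\ell(f_j(\xi_j))$. Since $E(1+\nu_j)^{-1/2}\ge(2d)^{-1/2}$, the Cauchy–Schwarz inequality gives

$$\sum_jE[\eta_j|Z_j|]\le\sqrt{2d}\,E\sum_j\frac{\eta_j|Z_j|}{\sqrt{1+\nu_j}}\le\sqrt{2d}\,E\Big(\sum_jZ_j^2\Big)^{1/2}.$$

Khintchine's inequality with constant $\sqrt2$ (see [14]) and symmetrization bound the last expression by

$$4\sqrt d\,E\Big|\sum_jZ_j\Big|=8\sqrt d\,E[\ell(\Sigma(\xi))]_+.$$

By (6.11), for every set $J$ with $|J|\le d$,

$$\ell\Big(\sum_{i\in J}v_i\Big)\le24\sqrt d\,\sup_{\mathcal Z}\ell.$$

As $\ell$ is arbitrary, $\sum_{i\in J}v_i\in24\sqrt d\,\mathcal Z$. Hence $\Phi(\sum_{i\in I}v_i/(24\sqrt d))\le M$ always. Combining this with (6.10) and (6.8) proves the lemma. □

*Proof of Theorems 3.1 and 3.2.* Replacing $\Phi$ by $\Phi(c\,\cdot)$, it suffices to prove $E\Phi(\Sigma(X)/c)\le E\Phi(\Sigma(\xi))$. Both sums are centered, so we may subtract from $\Phi$ a supporting affine function at zero. We may thus assume that $\Phi\ge0=\Phi(0)$ and $M<\infty$.

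The upper bound in Theorem 3.2 is Lemma 6.3 with $Y=X$. For Theorem 3.1, take $I$ and $Y$ from Theorem 2.1. Then

$$\Sigma(X)=\Sigma_I(X)+E(\Sigma(Y)\mid X,I).$$

Apply Lemma 6.4 to the first term. Apply conditional Jensen's inequality and Lemma 6.3, with $m=m_d$, to the second. The upper bound follows from (6.8).

For the lower bounds, let $n=k$, and let $X_1=\dots=X_k$ be Bernoulli r.v.'s with parameter $p\in(0,1)$. This vector has order at most $k$. Suppose that it decouples with constant $c$. Take $f_i(x)=x-p$ and $\Phi(z)=(z-c)_+$. Then

$$p\,(k(1-p)-c)\le c\,E\Big(\sum_i\xi_i-1\Big)_+\le c\binom k2p^2,$$

and therefore

$$c\ge\frac{k(1-p)}{1+\binom k2p}.$$

Taking $k=d$ and letting $p\to0$ gives $c_d\ge d$. Taking $k=\lfloor m/2\rfloor\ge2$ and $p=k^{-2}$ gives $c\ge k/2$, while

$$1+\phi^2=p^{2-k}+(1-p)^{2-k}\le k^{2k}\le m^m.\qquad\square$$

*Proof of Theorem 3.3.* Put $\epsilon=P(\|\Sigma(\xi)\|>t)$. We may assume that $\epsilon\le1/70$. If $\xi'$ is an independent copy of $\xi$, Lévy's inequality gives

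$$P\big(\max_k\|\Sigma_{[k]}(\xi)-\Sigma_{[k]}(\xi')\|>2t\big)\le4\epsilon.$$

By Fubini's theorem there is a point $z$ with $\|\Sigma(z)\|\le t$ such that, with $z$ in place of $\xi'$, this probability is at most $4\epsilon/(1-\epsilon)\le5\epsilon$.

Apply Lemma 6.2 to $\tilde f_i=f_i-f_i(z_i)$, to $N=\|\cdot\|/(4t)$, and to the vector $Y$ of Theorem 2.1. Here $\beta\le5\epsilon<1/8$. Outside an event of probability $14\beta\le70\epsilon$, we have $\|\Sigma(Y)-\Sigma(z)\|\le16m_dt$, and all $\tilde f_i(Y_i)$ and $\tilde f_i(X_i)$ have norm at most $4t$. The vectors $X$ and $Y$ differ in at most $d-1$ coordinates. Outside that event, therefore,

$$\|\Sigma(X)\|\le t+16m_dt+8(d-1)t.\qquad\square$$

*Proof of Theorem 3.4.* We use a convexity argument of Latała and Oleszkiewicz [14]. Put $\Psi(x)=\|\Sigma(x)\|$. By Jensen's inequality and the triangle inequality,

$$\sum_iE_i\Psi(x)\ge\sum_i\|\Sigma(x)-f_i(x_i)\|\ge(n-1)\Psi(x).$$

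Since $G-1$ contains only kernels of order two, $\sum_iE_iG=(n-2)G+2$. Multiply the preceding inequality by $G\ge0$ and integrate. This gives

$$(n-2)E[G\Psi]+2E\Psi\ge(n-1)E[G\Psi].$$

All terms are finite, so $E[G\Psi]\le2E\Psi$. Equality holds when $n=2$, $X_1=X_2$ is a symmetric sign and $f_i(x)=x$. □

*Proof of Theorem 4.1.* Put $k=\lfloor n/r\rfloor$ and $d=d_n$. We may assume that $d\le k$. Let $h(x)$ be the proportion of the first $k$ disjoint blocks of length $r$ in $x$ that belong to $A$. By stationarity, the quantity to be bounded is $|Eh(X)-Eh(\xi)|$.

For $Y$ from Theorem 2.1 we have $|h(X)-h(Y)|\le d/k$. Jensen's inequality, the Cauchy–Schwarz inequality and Hoeffding's lemma give, for real $\lambda$,

$$\lambda(Eh(Y)-Eh(\xi))\le d\log50+\tfrac12\log Ee^{2\lambda(h(\xi)-Eh(\xi))}\le4d+\frac{\lambda^2}{4k}.$$

Taking $\lambda=\pm4\sqrt{dk}$, we obtain $|Eh(Y)-Eh(\xi)|\le2\sqrt{d/k}$. Since $d/k\le\sqrt{d/k}$, the bound follows. For the last assertion, fix $r$ and let $n\to\infty$ along a subsequence on which $d_n/n\to0$. □

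*Proof of Theorem 5.1.* We omit the row index and apply Theorem 2.1 to each row. Lindeberg's condition and the marginal bound in (6.6) show that $\max_k|X_k|$ and $\max_k|Y_k|$ tend to zero in probability. Hence

$$\sum_kX_k-\sum_kY_k\to0,\qquad\sum_kX_k^2-\sum_kY_k^2\to0$$

in probability. Lindeberg's condition also implies that $\sum_k\xi_k$ is asymptotically standard normal and that $\sum_k\xi_k^2\to1$ in probability.

Now use $P(Y\in A)\le50^d\pi(A)^{1/2}$. It follows that $\sum_kX_k^2\to1$ in probability, that the row sums are tight, and that every limit law has sub-Gaussian tails. Pass to a convergent subsequence. The characteristic function $\chi$ of its limit is then entire.

For $0\le\rho\le1$, write $1+z_k=\rho e^{\mathrm iX_k}+(1-\rho)Ee^{\mathrm i\xi_k}$. Then

$$E\prod_k(1+z_k)=E\Big[(T_\rho^{[n]}G)\,e^{\mathrm i\sum_k\xi_k}\Big].\tag{6.12}$$

The right side is a polynomial in $\rho$ of degree at most $d$ with no linear term. Taylor's formula, Lindeberg's condition and the limits above give

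$$\sum_kz_k=\mathrm i\rho\sum_kX_k-\tfrac12+o_P(1),\qquad\sum_kz_k^2=-\rho^2+o_P(1),\qquad\sum_k|z_k|^3=o_P(1).$$

The product in (6.12) has modulus at most one. Expanding its logarithm, we find that (6.12) converges to $\chi(\rho)e^{(\rho^2-1)/2}$. Thus $\chi(\rho)e^{\rho^2/2}$ agrees on $[0,1]$, and hence everywhere, with a polynomial of degree at most $d$ having no linear term. Fourier inversion proves the direct assertion.

For the converse, expand $p=1+\sum_{j=2}^{s}a_j\mathrm{He}_j$ in monic Hermite polynomials, where $s=\deg p$. The case $p=1$ is trivial. Otherwise $s$ is even and $a_s>0$.

Let the $\xi_k$ be independent and uniform on $\{\pm n^{-1/2}\}$, and let $e_j$ be the elementary symmetric polynomials. Then $j!\,e_j(\xi)=P_{n,j}(\sum_k\xi_k)$, where $P_{n,0}=1$, $P_{n,1}(x)=x$ and

$$P_{n,j+1}(x)=xP_{n,j}(x)-j\Big(1-\frac{j-1}n\Big)P_{n,j-1}(x).$$

This recurrence tends to that of the Hermite polynomials. Hence $p_n=1+\sum_{j=2}^sa_jP_{n,j}$ converges to $p$ coefficientwise and has the same leading term. It follows that $\gamma_n=\max(0,-\inf p_n)\to0$. The function

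$$G_n(x)=\frac{p_n(\sum_kx_k)+\gamma_n}{1+\gamma_n}$$

is a density of the form (2.1) with order at most $d$. The sums $\sum_k\xi_k$ are asymptotically normal and have bounded moments of every order. Therefore the law of the row sum under $G_n$ converges to the law with density $p\varphi$. □
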